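# Regret Analysis of Linear-Quadratic Adaptive Control with a Shared Nonlinear Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $H$ linear systems with $n$ states and $m<n$ inputs, whose dynamics are $\Phi(\theta_h)$ for one unknown map $\Phi$ and agent-specific parameters $\theta_h\in\mathbb R^r$. For linear $\Phi$, Lee et al. bound the regret of each agent by $\tilde O(\sqrt{T/H})$ in their most favorable setting. We allow $\Phi$ to be any real-analytic model with a free linear output layer, such as a tanh network of any depth, and determine the optimal order of regret for almost every fleet. It is $\sqrt T$ below a critical fleet size and $\log T$ from that size on. For every architecture, the critical size is finite exactly when $r<n^2$, and it is then at most the number of shared weights. When $r\le n(n-m)$, it is at most twice the number of agents needed to determine $\Phi$ locally from exact knowledge of their dynamics. The proof uses Bertini's theorem to exchange the optimal gains for non-stabilizing solutions of the Riccati equation. We also find the local minimax regret over Hölder classes of representations, up to constants and jointly in $H$ and $T$.

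## I. Introduction

Robots in a fleet typically differ in a few quantities, such as payload or wear, which enter their dynamics through a common but unknown law. Learning that law together should make each robot cheaper to control. Lee, Toso, Zhang, Anderson and Matni [1] formalized this for linear-quadratic control, with dynamics in the span of $r$ unknown basis matrices. Starting from an accurate estimate of the basis, they obtain per-agent regret $\tilde O(\sqrt{T/H})$ under an excitation condition, and $\tilde O(\sqrt T+T^{3/4}/H^{1/5})$ without it. In both cases the agents inject noise throughout, and sharing reduces the amount each must inject.

Physical parameters, however, enter dynamics nonlinearly, and learned representations are usually neural networks. This leads to two questions.

- Which shared representations remove the need for sustained exploration, and how many agents does this take?
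- How does the benefit of sharing depend on the richness of the representation class?

### A. Related Work

**Multi-Task Learning:** Offline guarantees for general representation classes go back to Baxter [2]. For adaptive control, [3] treats a given, misspecified linear basis, [1] learns such a basis online, and [4] treats clusters of similar systems with adversarial members.

**Regret Analysis of Adaptive Control:** The optimal regret for one unstructured system has order $\sqrt T$ [5], because a fixed feedback hides some changes of the dynamics [6]. Side information can make it polylogarithmic [7], [8]. Ziemann and Sandberg [9] prove $\sqrt T$ lower bounds when the optimal policy is uninformative. Liu shows that a first-order identifiability condition separates $\log T$ from $\sqrt T$ locally in known affine families [10], and classifies minimax rates on compact affine families [11]. Under an excitation assumption, [12] obtains logarithmic regret for nonlinear systems. These works identify the relevant condition. Our main task is to prove that an *unknown* shared representation supplies it.

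**Diversity in Place of Exploration:** A single plant can be identified in closed loop by switching between regulators [13]. Diverse contexts or rewards can replace exploration in bandits [14] and in federated reinforcement learning [15]. In our setting the plants differ, and each gain is dictated by its plant, so the gains cannot be treated as free design variables.

### B. Contribution

- For every analytic architecture, we prove that almost every sufficiently large fleet is locally identifiable under its optimal gains if and only if $r<n^2$. We give upper bounds on the required fleet size that are attained in examples (Theorem 1).
- We deduce that the optimal regret of almost every fleet has order $\log T$ from this size on, and $\sqrt T$ below it. One algorithm attains both rates without an initial representation estimate (Theorem 2).
- For $\beta$-Hölder representations, we show that the local minimax regret per agent has order
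$$\log T+\min\Big\{\sqrt T,\;T^{\frac{2\beta+r}{4\beta+r}}H^{-\frac{2\beta}{4\beta+r}}\Big\}$$
(Theorem 3).

These are statistical results. The algorithms fit nonlinear models exactly, and we make no claim about running time. The constants in Theorem 2 depend on the fleet.

**Notation:** The dimensions $n,m,r$ are the state, input and task dimensions of [1]. A system is $M=[A\ B]\in V=\mathbb R^{n\times(n+m)}$, and $D=\dim V=n(n+m)$. A fleet is $\mathbf M=(M_1,\dots,M_H)$. Norms are Euclidean or Frobenius unless marked. Positive constants $c,C$ never depend on $T$.

## II. Problem Formulation

### A. System and Data Assumptions

Agent $h\in[H]$ evolves as
$$x^{(h)}_{t+1}=A_hx^{(h)}_t+B_hu^{(h)}_t+w^{(h)}_t,\qquad x_1^{(h)}=0,$$
with independent $\mathcal N(0,I)$ noise. Except in Section III-B,
$$M_h=\Phi(\theta_h),\qquad \Phi(\theta)=W\psi(v,\theta).$$
The architecture $\psi$, with values in $\mathbb R^q$, is known. The linear map $W:\mathbb R^q\to V$, the inner weights $v$ and the $\theta_h$ are unknown. Let $p$ be the number of shared weights $(W,v)$. The model of [1] is $\psi=\theta$.

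**Assumption 1.** We have $1\le m<n$ and $r\ge1$. The map $\psi$ is real analytic on an open box. At some point $\partial_\theta\psi$ has rank $r$, and at some point $[\psi\ \ \partial_\theta\psi]$ has rank at least two. The weights and the $\theta_h$ lie in known compact boxes with nonempty interior.

The first rank condition excludes redundant task parameters. The second follows from it if $r\ge2$ or if $\Phi$ has an output bias.

Write $\omega=(W,v,\theta_1,\dots,\theta_H)$, and let $\mathcal M\subset V^H$ be the compact set of resulting fleets. "Almost every fleet" refers to Lebesgue measure on $\omega$. Since $W$ is free, almost every fleet consists of controllable systems with invertible $A_h$.

### B. Control Objective

The stage cost is $c_t=x_t^\top Qx_t+\|u_t\|^2$, with $Q\succeq I$. We write the Riccati equation as
$$L=A+BK,\qquad K=-B^\top PL,\qquad P=Q+K^\top K+L^\top PL.\tag{1}$$
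For stabilizable $M$, let $P(M),K(M)$ be the solution with $L$ stable. It is analytic in $M$ by the implicit function theorem. Put $\Psi=I+B^\top PB$ and $\mathbf K(\mathbf M)=(K(M_h))_h$.

An algorithm may randomize, use the past data of all agents, and depend on the horizon $T$. The regret and the expected control error of agent $h$ are
$$\mathcal R_T^{(h)}=\sum_{t\le T}c_t^{(h)}-T\operatorname{tr}P(M_h),\qquad G_t^{(h)}=\sum_{s\le t}\mathbb E\|u_s^{(h)}-K(M_h)x_s^{(h)}\|^2 .$$

**Lemma 1.** Uniformly over algorithms and over compact sets of stabilizable systems,
$$\mathbb E\mathcal R_T^{(h)}\le CG_T^{(h)},\qquad G^{(h)}_{\lfloor T/2\rfloor}\le C\big(\mathbb E\mathcal R_T^{(h)}+C\big).$$

The feedback $u=Kx$ reveals only the closed-loop matrix $M[I;K]=A+BK$. It hides the $nm$-dimensional space
$$N(K)=\{X[-K\ \ I]:X\in\mathbb R^{n\times m}\}.$$
Hidden changes matter for control. As in [5], the derivative of the optimal gain along $X[-K(M)\ \ I]$ is
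$$\dot K=-\Psi^{-1}X^\top PL,\tag{2}$$
which is nonzero when $X\ne0$ and $A$ is invertible. For a fleet, define
$$\mathcal L_{\mathbf M}\Delta=\big(\Delta_h[I;K(M_h)]\big)_{h\in[H]} .$$

### C. Algorithm Description

The algorithm probes until it can certify that certainty equivalence will identify the fleet unaided. A closed ball $\mathcal B\subset V^H$ with center $\bar{\mathbf M}$ and radius $\rho\le1$ is *certified* if the following hold.

- **(C1)** All systems in $\mathcal B$ are stabilizable, $\mathbf K$ is $\rho^{-1}$-Lipschitz on $\mathcal B$, and $\bar P_h:=P(\bar M_h)\preceq\rho^{-1}I$. Moreover, $L^\top\bar P_hL\preceq\bar P_h-I/2$ whenever $L=M_h[I;K(M_h')]$ with $\mathbf M,\mathbf M'\in\mathcal B$.
- **(C2)** The set $\mathcal B\cap\mathcal M$ is nonempty, and any three of its elements satisfy $\|\mathcal L_{\mathbf M}(\mathbf M'-\mathbf M'')\|\ge\rho\|\mathbf M'-\mathbf M''\|$.

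As in [1], stabilizing gains $K_0^{(h)}$ are supplied. Put $a=\min_h(1+\|K_0^{(h)}\|)^{-2}$ and $\kappa=28HC_{\rm ls}/a$, where $C_{\rm ls}$ is the dimensional constant of Lemma 2. Every regression discards the first transition of its data block.

**Algorithm 1 (Probe, certify, then act greedily).**

1. Play $u_t^{(h)}=K_0^{(h)}x_t^{(h)}+g_t^{(h)}$ with independent $g_t^{(h)}\sim\mathcal N(0,I)$. For $i=0,1,\dots$, after $\lceil\kappa4^i\log T\rceil$ samples, estimate each $M_h$ by ordinary least squares. If the ball $\mathcal B$ of radius $2^{-i}$ around the estimated fleet is certified, go to step 3.
2. If $\lceil\sqrt T\rceil$ samples are reached first, each agent plays the optimal gain of its least-squares estimate until time $T$. It plays $K_0^{(h)}$ if that gain is undefined.
3. Choose $\hat{\mathbf M}_1\in\mathcal B\cap\mathcal M$. In epoch $k\ge1$, play $\mathbf K(\hat{\mathbf M}_k)$ without added noise for $\tau_k=2^k\lceil\log T\rceil$ steps. Estimate the closed-loop matrices by least squares, call the result $\hat{\mathbf L}_k$, and set
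$$\hat{\mathbf M}_{k+1}\in\arg\min_{\mathbf M\in\mathcal B\cap\mathcal M}\|\mathcal L_{\hat{\mathbf M}_k}\mathbf M-\hat{\mathbf L}_k\|.$$

If a state or proposed input ever has norm above $T$, abort and play the gains $K_0^{(h)}$ from then on.

Doubling epochs with an abort rule follow [1], [7]. Localizing before acting greedily also appears in [12].

### D. Representation Identifiability Guarantees

Let $J$ be the Jacobian of $\omega\mapsto\mathbf M$.

**Definition 1.** A *blind direction* at $\omega$ is a nonzero $\Delta\in\operatorname{im}J$ with $\mathcal L_{\mathbf M}\Delta=0$.

Our benchmark is the offline problem in which the $M_h$ are observed exactly. Let $d(H)$ be the maximal rank of $J$, and suppose $r<n^2$. At a generic point, $d(H)-rH$ is the codimension of the space of weight perturbations that can be cancelled by perturbing the $\theta_h$. It is therefore nondecreasing in $H$ and at most $p$.

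Let $p_\star\le p$ be its limit, the effective number of shared weights. Let $H_0$ be the first $H$ at which the limit is attained. Thus $H_0$ fully known generic agents determine the representation to first order.

**Theorem 1.** Under Assumption 1 there is $H_c\in\mathbb N\cup\{\infty\}$ such that almost every fleet has a blind direction if $H<H_c$, and almost every fleet has none if $H\ge H_c$. Moreover,
$$H_c<\infty\iff r<n^2 .$$
If $r<n^2$, then
$$H_c\le\min\{p_\star,\,jH_0\},\qquad j=\begin{cases}2,&r\le n(n-m),\\ nm+1,&\text{otherwise.}\end{cases}\tag{3}$$
If in addition the coordinates of $\psi(v,\cdot)$ are linearly independent functions for some $v$, then
$$H_c\ge \frac{q(D-r)}{n^2-r}.\tag{4}$$

The necessity of $r<n^2$ is a dimension count, since each agent observes $n^2$ numbers and has $r$ unknowns of its own. Sufficiency is harder, because the measurement each agent makes is a function of the quantity being measured.

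The idea is as follows. The absence of blind directions is a polynomial rank condition. For generic $W$, such a condition cannot distinguish the stabilizing solution of (1) from its other solutions. We may therefore test it on a fictitious fleet containing several copies of each system, each copy using a different solution. Those copies jointly reveal what exact knowledge of the system would reveal about $\Phi$. The non-stabilizing gains appear only in the proof and are never played.

## III. Regret Analysis

### A. Analytic Architectures

**Theorem 2.** Let Assumption 1 hold.

(a) At every fleet in $\mathcal M$ stabilized by the supplied gains, Algorithm 1 has $\mathbb E\mathcal R_T^{(h)}=O(\sqrt T)$ for all $h$. If $H\ge H_c$, then at almost every such fleet
$$\mathbb E\mathcal R_T^{(h)}=O(\log T)\qquad\text{for all }h.$$

(b) For every algorithm and almost every fleet,
$$\limsup_{T\to\infty}\frac{\sum_h\mathbb E\mathcal R_T^{(h)}}{\log T}>0 .$$
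If $H<H_c$, the same holds with $\sqrt T$ in place of $\log T$.

In particular, when $r<n^2$, a fleet with as many agents as shared weights almost always has logarithmic regret, whatever the architecture. When $r\ge n^2$, almost no fleet of any size does.

### B. General Representation Classes

We next give bounds that are uniform in the fleet and in $H$, and that cover infinite-dimensional classes. Here we work locally. Let $\mathcal U\subset V$ be a known ball satisfying (C1) for a single agent. Let $\mathcal F$ be a known class of continuous maps $\Phi:[0,1]^r\to\mathcal U$. The following is a nonlinear version of the excitation assumption in [1].

**Assumption 2.** There is $\alpha>0$ such that $\|(M'-M'')[I;K(M)]\|\ge\alpha\|M'-M''\|$ whenever $M\in\mathcal U$ and $M',M''$ lie in the range of one $\Phi\in\mathcal F$.

Let $\mathsf N(\epsilon)$ be the size of a smallest $\epsilon$-net contained in $\mathcal F$, in the supremum norm. Define
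$$\mathfrak R(H,T)=\inf_{\text{algorithms}}\ \sup_{\Phi\in\mathcal F,\ \theta_1,\dots,\theta_H}\ \frac1H\sum_h\mathbb E\mathcal R_T^{(h)} .$$

**Theorem 3.** Let Assumption 2 hold. There are constants $c,C,T_0$, independent of $H$, for which the following hold when $T\ge T_0$.

(a) For every $\epsilon>0$,
$$\mathfrak R(H,T)\le C\Big(\log T+T\epsilon^2+\sqrt{T\log\mathsf N(\epsilon)/H}\Big).$$

(b) Let $\mathcal F$ be a ball of positive radius in the Hölder space $C^\beta$, $\beta\ge1$, with smooth center $\Phi_0$. Suppose that $K\circ\Phi_0$ is nonconstant and that $A$ is invertible on $\mathcal U$. With $k=\min\{H,(HT)^{r/(4\beta+r)}\}$,
$$c\big(\log T+\sqrt{kT/H}\big)\le\mathfrak R(H,T)\le C\big(\log T+\sqrt{kT/H}\big).$$

Classes as in (b) exist whenever $r\le n^2$. Take a small ball $\mathcal U$ around a stabilizable $\bar M$ with invertible $A$. Take $\Phi_0$ affine and injective, with a generic direction space, which meets $N(K(\bar M))$ only in zero. A small Hölder radius keeps all secants close to that space, and Assumption 2 follows.

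For Hölder representations, sharing improves on $\sqrt T$ only when $H\gg T^{r/(4\beta)}$. Logarithmic regret requires $H$ of order $T^{1+r/(2\beta)}$, up to logarithms. The fleet size in Theorem 2, by contrast, does not depend on $T$.

## IV. Examples

**Neural representations.** Let $\psi(v,\theta)=\tanh(U\theta+b)$, with $q>r$ hidden units and $r<n^2$. Distinct translates of $\tanh$ have distinct poles, so the features are independent for some $v$. Theorem 1 gives
$$q\,\frac{D-r}{n^2-r}\le H_c\le q(D+r+1).$$
The critical fleet size thus grows linearly with the width.

**Linear representations.** For $\psi=\theta$ with $2\le r<n^2$, we have $H_0=r$ and $p_\star=r(D-r)$. If $r\le n(n-m)$, then $2r$ agents already reduce the $\sqrt{T/H}$ rate of [1] to $\log T$ for almost every fleet. The bounds (3) and (4) coincide at $r=n(n-m)$, where $H_c=2H_0$. They also coincide at $r=n^2-1$, where $H_c=p_\star=(nm+1)H_0$.

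## V. Conclusion

For analytic representations, the possibility of logarithmic regret in large generic fleets depends only on whether $r<n^2$. The architecture affects how many agents are needed. For Hölder classes, the required fleet grows polynomially with the horizon. Efficient algorithms, sharp constants, the case $m\ge n$, and dynamics that are nonlinear in the state are not settled here.

## Appendix A. Outline of the Proofs

Appendix B collects standard tools. Appendix C proves Theorem 1 and contains the main new argument. Appendix D proves the upper bounds of Theorems 2 and 3, and Appendix E proves the lower bounds.

## Appendix B. Technical Preliminaries

**Proof of Lemma 1.** Drop $h$. We may assume that the expected cost is finite, since otherwise both $G_T$ and $\mathbb E\mathcal R_T$ are infinite. Completing squares gives
$$\mathbb E\mathcal R_s=\sum_{t\le s}\mathbb E\|u_t-Kx_t\|_\Psi^2-\mathbb E\,x_{s+1}^\top Px_{s+1},$$
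which proves the first bound.

For the second, let $s\le T$ be the last time with $\mathbb Ec_s\le\operatorname{tr}P+1$, or $s=0$ if there is none. The terminal term at $s$ is bounded, so $\mathbb E\mathcal R_T\ge G_s+(T-s)-C$. This suffices if $s\ge T/2$. Otherwise $T\le2(\mathbb E\mathcal R_T+C)$, and we use $G_T\le C\sum_t\mathbb Ec_t=C(\mathbb E\mathcal R_T+T\operatorname{tr}P)$. ∎

**Proof of (2).** Along this direction $\dot L=B\dot K$. Differentiating (1) gives $\dot P=L^\top\dot PL$, so $\dot P=0$. Then $\dot K=-X^\top PL-B^\top PB\dot K$. Finally, $A=(I+BB^\top P)L$, so $L$ is invertible when $A$ is. ∎

**Lemma 2 (Least squares).** Let $y_t=\Gamma z_t+w_t$ for $t\in[\tau]$, with $\Gamma$ measurable with respect to $\mathcal H_0$. Suppose that:

- $z_t$ is adapted to the filtration $(\mathcal H_t)$ and, given $\mathcal H_{t-1}$, is Gaussian with covariance at least $aI$;
- $w_t\sim\mathcal N(0,I)$ is $\mathcal H_{t+1}$-measurable and independent of $\mathcal H_t$;
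- $\mathbb E\sum_t\|z_t\|^2\le b\tau$.

There is $C_{\rm ls}$, depending only on the dimensions, such that the least-squares estimate satisfies
$$\mathbb P\Big(\|\hat\Gamma-\Gamma\|^2>\frac{C_{\rm ls}s}{a\tau}\Big)\le e^{-s}\qquad\text{for }1+\log(b/a)\le s\le\tau/C_{\rm ls}.$$
Consequently, $\mathbb E\min\{1,\|\hat\Gamma-\Gamma\|\}^4\le C(a,b)/\tau^2$.

This is [16, Theorem 2.4] with block length one, small-ball matrix $aI$, and upper matrix $3be^sI$ from Markov's inequality. Integrating the tail gives the moment bound.

We also use four classical facts.

- **Bertini** [17, Theorem 3.3.1]. Let $f:X\to\mathbb P^N$ be a morphism from an irreducible complex variety, not necessarily complete. If $d<\dim\overline{f(X)}$, the preimage of a general linear subspace of codimension $d$ is irreducible.
- **Chevalley.** Projections of constructible sets are constructible. A constructible subset of $\mathbb C^N$ with nonempty Euclidean interior contains a nonempty Zariski-open set, and hence almost every real point.
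- **Rado** [18]. If subspaces $U_i$ satisfy $\dim\sum_{i\in I}U_i\ge|I|$ for every $I$, there are linearly independent vectors $u_i\in U_i$.
- **Subanalytic sets** [19]. If an analytic map has maximal rank $d$, the image of a compact box with nonempty interior is a $d$-dimensional smooth submanifold near each of its points, outside a subanalytic subset of smaller dimension.

## Appendix C. Proof of Theorem 1

### 1. The threshold and the counting bounds

Let $\mathcal D_H$ be the open set of all $\omega$ with $W$ unrestricted, each $(v,\theta_h)$ in the domain of $\psi$, and each $M_h$ stabilizable. Scaling $W$ by a number in $[0,1]$ preserves stabilizability, and the slice $W=0$ is a box. So $\mathcal D_H$ is connected.

Both $J$ and $\mathcal L_{\mathbf M}J$ are analytic on $\mathcal D_H$. Each therefore has maximal rank on an open set of full measure. Blind directions exist exactly where the two ranks differ. Hence they exist either almost everywhere or almost nowhere, and the latter holds as soon as
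$$\operatorname{rank}\mathcal L_{\mathbf M}J\ge d(H)\quad\text{at one point of }\mathcal D_H.\tag{5}$$
A blind direction for $H+1$ agents restricts to a blind direction for some $H$ of them. By Fubini's theorem, generic absence of blind directions passes from $H$ to $H+1$. This defines $H_c$.

Condition (5) requires $d(H)\le Hn^2$. Moving $M_1$ through $W$, and the other agents through their own parameters, gives $d(H)\ge D+(H-1)\min\{r,D\}$. This exceeds $Hn^2$ if $r\ge n^2$, so in that case $H_c=\infty$.

Now let $r<n^2$. If the features are independent, then $d(H)=HD$ for $H\le q$. Thus $d(H)-rH\ge\min\{H,q\}(D-r)$ for all $H$. Comparing with $H(n^2-r)$ gives (4).

It remains to prove (3). For the rest of this appendix, vector spaces are complexified, and $\top$ denotes transpose without conjugation.

### 2. The variety of Riccati solutions

Let $\mathcal X$ be the set of complex triples $\xi=(B,P,L)$ such that $P$ is symmetric and, with $Y=P+PBB^\top P$,
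$$L^\top YL=P-Q,\qquad \det Y\,\det(P-Q)\ne0,\qquad\det(I-L\otimes L)\ne0.$$
Put $K_\xi=-B^\top PL$ and $\pi(\xi)=[L-BK_\xi\ \ B]$. Then $\xi$ is a solution of (1) for the system $\pi(\xi)$. The stabilizing solution of any real stabilizable system with invertible $A$ belongs to $\mathcal X$.

**Lemma 3.** The variety $\mathcal X$ is irreducible, and $\pi:\mathcal X\to V$ is a local biholomorphism with finite fibers.

*Proof.* First omit the last determinant condition. The pairs $(B,P)$ with $\det Y\det(P-Q)\ne0$ form a connected manifold. Locally there are holomorphic factorizations $Y=U^\top U$ and $P-Q=U'^\top U'$. The solutions are $L=U^{-1}OU'$ with $O\in O(n,\mathbb C)$. We obtain a fiber bundle whose fiber has two components, distinguished by the two possible values of $\det L$.

Consider the loop $B=0$, $P=Q+\epsilon\operatorname{diag}(e^{i\varphi},1,\dots,1)$, with $\epsilon$ small. Along it, $(\det L)^2=\epsilon^ne^{i\varphi}/\det P$ winds once around zero. The loop therefore exchanges the two components. The total space is a connected complex manifold, so it is irreducible. The same holds for its nonempty Zariski-open subset $\mathcal X$.

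On $\mathcal X$ we have $\det Y=\det P\det\Psi\ne0$. Eliminating $K$ and $L$ turns (1) into
$$P-Q-A^\top PA+A^\top PB\Psi^{-1}B^\top PA=0 .$$
The derivative in $P$ is $\dot P\mapsto\dot P-L^\top\dot PL$, which is invertible by the last determinant condition. So $\pi$ is a local biholomorphism. Its fibers are discrete and algebraic, hence finite. ∎

### 3. Several solutions for the same system

Say that gains $K_1,\dots,K_j$, with $j\ge2$, *separate* a subspace $S\subset V$ if
$$\nu_i\in N(K_i)\ \text{ and }\ \nu_1\equiv\dots\equiv\nu_j\pmod S\quad\Longrightarrow\quad\nu_1=\dots=\nu_j=0 .$$
This implies
$$S\cap N(K_i)=0\ \text{ for each }i,\qquad\bigcap_i\big(S+N(K_i)\big)=S.\tag{6}$$
Separation is the injectivity of a linear map, so it is an open condition on $S$ and the gains. It passes to subspaces of $S$. It is preserved by $S\mapsto gS$ for $g\in GL_n$, because $gN(K)=N(K)$.

**Lemma 4.** Let $r<n^2$, and let $j$ be as in (3). There are $M^\circ\ne0$ and an $r$-dimensional subspace $S^\circ\ni M^\circ$ with the following property. For every $(M,S)$ near $(M^\circ,S^\circ)$, the gains of some $j$ points of $\pi^{-1}(M)$ separate $S$.

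*Proof.* By Lemma 3 and openness, it suffices to treat $(M^\circ,S^\circ)$ itself. A change of state coordinates lets us take $Q=I$.

*Step 1: a system with $2^n$ solutions.* Write $n=n_1+\dots+n_m$ with all $n_l\ge1$. Let $A^\circ$ be diagonal with distinct entries in $(0,1)$. Let $B^\circ$ be block diagonal, with $l$-th block the column $\epsilon\mathbf 1\in\mathbb R^{n_l}$. This is a direct sum of $m$ controllable single-input systems. For small $\epsilon$, its optimal closed loop has distinct eigenvalues $\mu_1,\dots,\mu_n\in(0,1)$.

We use the classical reflection of closed-loop eigenvalues (see [20]). In one block, take a real solution with $\Psi>0$, and a real left eigenvector $y^\top L=\mu y^\top$. Controllability lets us normalize $y^\top B=1$. The matrix $P+\Delta$ is again a solution if
$$\Delta=L^\top\Delta L-L^\top\Delta B(\Psi+B^\top\Delta B)^{-1}B^\top\Delta L .$$
Substitution shows that $\Delta=(\mu^2-1)\Psi yy^\top$ works. The new solution has $\Psi'=\mu^2\Psi>0$ and $L'=L-(\mu-\mu^{-1})By^\top$. It replaces the eigenvalue $\mu$ by $\mu^{-1}$ and keeps the others.

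Block $l$ therefore has $2^{n_l}$ solutions, with distinct spectra and hence distinct gains. Index them by a set $\Xi_l$. The full system has block-diagonal solutions with gains $K_e$, for $e\in\Xi=\prod_l\Xi_l$.

All of these solutions lie in $\mathcal X$. No two eigenvalues of $L$ have product one, and $L$ and $\Psi$ are invertible. For real $y\ne0$, equation (1) gives
$$((I-L)y)^\top P(I+L)y=y^\top(Q+K^\top K)y>0.$$
So $P$ is invertible, and therefore so are $Y$ and $P-Q=L^\top YL$.

For nonempty $I\subset\Xi$, let $\operatorname{rk}I$ be the number of coordinates that are not constant on $I$. The rows of the gains have disjoint supports, so
$$\dim\bigcap_{e\in I}N(K_e)=n(m-\operatorname{rk}I).\tag{7}$$

*Step 2: the case $r\le n(n-m)$.* Take $e,e'$ differing in every coordinate. By (7), the sum $N(K_e)\oplus N(K_{e'})$ is direct, with codimension $n(n-m)$. Each of its elements, multiplied by $[I;K_e]$, has rank at most $m<n$. Since $M^\circ[I;K_e]$ is invertible, $M^\circ$ is not in the sum. Choose $S^\circ\ni M^\circ$ of dimension $r$ meeting the sum only in zero. The two gains separate it.

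*Step 3: choosing $nm+1$ solutions.* Put $F(I)=1+n\operatorname{rk}I$. We claim that there is $\mathcal C\subset\Xi$ with
$$|\mathcal C|=nm+1,\qquad|I|\le F(I)\ \text{ for all nonempty }I\subset\mathcal C.\tag{8}$$
The proof is a standard uncrossing argument [21].

Take $\mathcal C$ maximal subject to the inequalities, and call $I\subset\mathcal C$ *tight* if $|I|=F(I)$. For intersecting sets, $F(I\cup I')+F(I\cap I')\le F(I)+F(I')$. Hence the union of two intersecting tight sets is tight. Singletons are tight, so the maximal tight sets $I_1,I_2,\dots$ partition $\mathcal C$.

Let $\bar I$ be the set of points of $\Xi$ that agree with $I$ on its constant coordinates. If $e\notin\mathcal C$, maximality gives a nonempty $I\subset\mathcal C$ with $|I|\ge F(I\cup\{e\})$. Then $I$ is tight and $e\in\bar I$. So the sets $\bar I_i$ cover $\Xi$.

Next, $F(I)\ge(1+nm)2^{-n}|\bar I|$ for every nonempty $I$. If $\operatorname{rk}I=0$, this follows from $1+nm\le1+n(n-1)\le2^n$. If $\operatorname{rk}I=k\ge1$, it follows because $|\bar I|\le2^{n-m+k}$ and $(1+nk)2^{-k}$ decreases for $k\ge1$. Summing over the $I_i$ gives $|\mathcal C|\ge1+nm$. The reverse inequality follows from $|\mathcal C|\le F(\mathcal C)$.

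*Step 4: the general case.* Fix $e\in\mathcal C$. For $e'\in\mathcal C\setminus\{e\}$, restrict the annihilator $N(K_{e'})^\perp$ to $N(K_e)$. By (7) and (8), the restrictions indexed by a set $I$ span a space of dimension $n\operatorname{rk}(I\cup\{e\})\ge|I|$. By Rado's theorem, there are functionals $\ell_{e'}\in N(K_{e'})^\perp$, $e'\ne e$, that restrict to a basis of the dual of $N(K_e)$.

This is a nonempty Zariski-open condition on $(\ell_{e'})_{e'\in\mathcal C}$. One choice therefore works for all $e$ at once. Let $S'=\bigcap_e\ker\ell_e$, which has dimension at least $n^2-1$. If $\nu_e\in N(K_e)$ are congruent modulo $S'$, then $\ell_{e'}(\nu_e)=\ell_{e'}(\nu_{e'})=0$ for all $e'$. So $\nu_e=0$, and the gains separate $S'$.

The space $\{gM^\circ:g\in\mathbb C^{n\times n}\}$ has dimension $n^2$, and $2n^2-1>D$. Hence $S'$ contains some $gM^\circ\ne0$. By openness, we may perturb $g$ and $S'$ so that $g$ is invertible. Take for $S^\circ$ any $r$-dimensional subspace of $g^{-1}S'$ that contains $M^\circ$. ∎

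### 4. Exchanging the optimal gains for other solutions

Choose $v,\theta_1,\dots,\theta_{H_0}$ so that $J$ has rank $d(H_0)$ for some $W$. Require also that at each $(v,\theta_i)$ we have $\psi\ne0$ and both rank conditions of Assumption 1. Almost every choice qualifies. Define
$$\zeta(\theta)=(\psi,\partial_\theta\psi,\partial_v\psi)(v,\theta).$$
Let $Z$ be the complex Zariski closure of the range of $\zeta$, with the points $z=(z_0,z_1,z_2)$ having $z_0=0$ removed. Analytic functions on a box form an integral domain, so $Z$ is irreducible. By the identity theorem, $\zeta$ maps every small neighborhood of $\theta_1$ onto a Zariski-dense subset of $Z$. Note that $Z$ does not depend on $W$.

Put $M_i=W\psi(v,\theta_i)$ and $S_i=\operatorname{im}W\partial_\theta\psi(v,\theta_i)$. We claim that almost every real $W$ has the following properties.

1. The rank of $J$ is $d(H_0)$, and each $M_i$ is controllable with invertible $A_i$.
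2. Each $S_i$ has dimension $r$ and is separated by the gains of some points $\xi_{i1},\dots,\xi_{ij}\in\pi^{-1}(M_i)$.
3. The variety $\tilde Z=\{(z,\xi)\in Z\times\mathcal X:\pi(\xi)=Wz_0\}$ is irreducible.

Property 1 is a nonempty Zariski-open condition on $W$.

For property 2, fix $i$. Since $0\ne M^\circ\in S^\circ$, some complex $W$ gives $(M_i,S_i)=(M^\circ,S^\circ)$, whether or not $\psi$ lies in the range of $\partial_\theta\psi$. By Lemma 4, the set of good $W$ has nonempty interior. It is constructible, so it contains almost every real $W$.

For property 3, consider
$$f:Z\times\mathcal X\to\mathbb P^{q+D-1},\qquad f(z,\xi)=[z_0:\pi(\xi)].$$
The domain is irreducible by Lemma 3. The second rank condition makes $[z_0]\in\mathbb P^{q-1}$ nonconstant on $Z$. For fixed $z$, the point $\pi(\xi)$ ranges over a dense subset of $V$. So the image of $f$ has dimension at least $D+1$. The subspaces $\{[y:M]:M=Wy\}$ form an open cell of the Grassmannian of codimension-$D$ subspaces. Bertini's theorem now gives property 3.

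Fix such a $W$. Call a point of $\tilde Z$ *physical* if it equals $(\zeta(\theta),\xi)$, where $\theta$ is real and near $\theta_1$, and $\xi$ is the stabilizing solution for $W\psi(v,\theta)$. The projection $\tilde Z\to Z$ has finite fibers, so $\dim\tilde Z\le\dim Z$. The physical points project onto a dense subset of $Z$, so their closure has dimension at least $\dim Z$. By irreducibility, **the physical points are Zariski dense in $\tilde Z$.**

For any $H$ points $(z^h,\xi^h)\in\tilde Z$, consider the linear map
$$(\dot W,\dot v,\dot\theta_1,\dots,\dot\theta_H)\mapsto\Big(\big(\dot Wz_0^h+Wz_2^h\dot v+Wz_1^h\dot\theta_h\big)[I;K_{\xi^h}]\Big)_{h\in[H]}.\tag{9}$$
Its entries are polynomial functions on $\tilde Z^H$, and at physical points it equals $\mathcal L_{\mathbf M}J$. By density, any minor that is nonzero somewhere on $\tilde Z^H$ is nonzero at some tuple of physical points.

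We evaluate (9) at the $jH_0$ points $(\zeta(\theta_i),\xi_{il})$. Write
$$E_i(\dot W,\dot v)=\dot W\psi(v,\theta_i)+W\partial_v\psi(v,\theta_i)\dot v .$$
A weight perturbation extends to a kernel vector exactly when
$$E_i(\dot W,\dot v)\in S_i+N(K_{\xi_{il}})\quad\text{for all }i,l.\tag{10}$$
By (6), the extension is unique, and (10) is equivalent to $E_i(\dot W,\dot v)\in S_i$ for all $i$. By property 1, this defines a subspace of codimension $d(H_0)-rH_0=p_\star$.

Go through the pairs $(i,l)$ in order, keeping only those that shrink the current solution space. This leaves $H\le\min\{p_\star,jH_0\}$ points with the same solution space. At these points (9) has rank $rH+p_\star\ge d(H)$. Some physical fleet of $H$ agents therefore satisfies (5), which proves (3). ∎

## Appendix D. Synthesizing the Regret Bounds

### 1. Proof of Theorem 2(a)

Call the true fleet $\mathbf M_\star$ *identifiable* if, for some $\gamma>0$,
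$$\|\mathcal L_{\mathbf M}(\mathbf M'-\mathbf M'')\|\ge\gamma\|\mathbf M'-\mathbf M''\|$$
for all $\mathbf M,\mathbf M',\mathbf M''\in\mathcal M$ near $\mathbf M_\star$.

*Almost every fleet is identifiable when $H\ge H_c$.* Where $J$ has rank $d(H)$, the parameter map is locally a submersion onto a $d(H)$-dimensional manifold. The preimage of the lower-dimensional exceptional subset of $\mathcal M$ is therefore null. So for almost every $\omega$, the set $\mathcal M$ is a submanifold near $\mathbf M_\star$, with tangent space $\operatorname{im}J$. If identifiability failed there, a sequence of normalized secants would converge to a unit tangent vector annihilated by $\mathcal L_{\mathbf M_\star}$. This would be a blind direction, which Theorem 1 excludes almost everywhere.

It remains to prove $O(\log T)$ at identifiable fleets and $O(\sqrt T)$ at the others. We take $T$ large and first ignore the abort rule.

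*The success event.* While probing, the regressor $(x_t,u_t)$ has conditional covariance at least $aI$ and bounded second moments. Let $\mathcal E$ be the event that all estimates computed during probing satisfy the error bound of Lemma 2 with $s=7\log T$, and that $\|x^{(h)}\|^2\le C\log T$ for all $h$ when probing ends. A union bound gives $\mathbb P(\mathcal E^c)\le CT^{-6}$.

On $\mathcal E$, the choice of $\kappa$ places $\mathbf M_\star$ within $\rho/2$ of the center of each tested ball of radius $\rho$. Probing up to a deterministic time $t$ has expected control error at most $Ct$.

*Identifiable fleets.* Every sufficiently small ball containing $\mathbf M_\star$ is certified. Indeed, (C1) follows from continuity and $L^\top PL\preceq P-I$, and (C2) holds once the ball is small and $\rho\le\gamma$. On $\mathcal E$, probing thus ends at a time $t_0\le C\log T$, with $\rho$ bounded below independently of $T$.

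Condition on a history in $\mathcal E$. By (C1), every later closed loop contracts the $\bar P_h$-norm by the factor $\lambda=\sqrt{1-\rho/2}$. Hence
$$\|x_t\|\le C\Big(\lambda^{t-t_0}\|x_{t_0}\|+\sum_{t_0\le s<t}\lambda^{t-1-s}\|w_s\|\Big).\tag{11}$$
Since $\tau_k\ge\log T$, Lemma 2 applies in every epoch with $a=1$ and $b\le C$. By (C2) and the definition of the update,
$$\|\hat{\mathbf M}_{k+1}-\mathbf M_\star\|\le\min\big\{2\rho,\ 2\rho^{-1}\|\hat{\mathbf L}_k-\mathcal L_{\hat{\mathbf M}_k}\mathbf M_\star\|\big\}.$$
So $\mathbb E\|\mathbf K(\hat{\mathbf M}_{k+1})-\mathbf K(\mathbf M_\star)\|^4\le C/\tau_k^2$.

By (11) and Cauchy–Schwarz, each epoch after the first contributes $O(1)$ control error, apart from the transient term in (11). That transient and the first epoch contribute $O(\log T)$. There are $O(\log T)$ epochs, so the total on $\mathcal E$ is $O(\log T)$.

*Other fleets.* On $\mathcal E$ no ball is certified, since (C2) would make $\mathbf M_\star$ identifiable. Step 2 is therefore reached. On $\mathcal E$ its estimate tends to $\mathbf M_\star$ uniformly as $T\to\infty$, so (11) again holds with some $\lambda<1$. Lemma 2 gives $\mathbb E[\mathbf 1_{\mathcal E}\|\hat{\mathbf M}-\mathbf M_\star\|^2]\le C/\sqrt T$. The expected control error on $\mathcal E$ is thus $O(\sqrt T)$.

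*Failure and abort.* With probability at least $1-T^{-6}$, all noise vectors have squared norm at most $C\log T$. On the intersection of this event with $\mathcal E$, states and inputs are $O(\sqrt{\log T})$, so no abort occurs.

With the abort rule, states and inputs always have fourth moments $O(T^4)$. The cumulative control error then has second moment $O(T^6)$. By Cauchy–Schwarz, the remaining event contributes $O(1)$. Lemma 1 completes the proof. ∎

### 2. Upper bounds in Theorem 3

Fix an $\epsilon$-net of $\mathcal F$, and let $\Phi^\circ$ be its element nearest to the true representation. Start from arbitrary $\hat M_h\in\mathcal U$. In epoch $i\ge1$, put $\tau=2^i$ and $e=1+\lfloor\sqrt{\tau\log\mathsf N(\epsilon)/H}\rfloor$, and proceed as follows.

1. Each agent plays $\hat K_h=K(\hat M_h)$ for $\tau$ steps and estimates its closed loop by $\hat L_h$.
2. For each $\Phi$ in the net, let $M_h(\Phi)$ minimize $\|M[I;\hat K_h]-\hat L_h\|$ over the range of $\Phi$.
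3. Each agent plays the optimal gain of the center of $\mathcal U$, plus standard Gaussian noise, for $e+1$ steps. Choose $\hat\Phi$ so that $(M_h(\hat\Phi))_h$ maximizes the likelihood of the last $e$ transitions. Set $\hat M_h=M_h(\hat\Phi)$.

The task parameters are fitted before probing, so the probing data only have to select one of $\mathsf N(\epsilon)$ candidates.

By (C1), all states and inputs have uniformly bounded fourth moments. Comparing $M_h(\Phi^\circ)$ with $\Phi^\circ(\theta_h)$ through Assumption 2 gives
$$\|M_h(\Phi^\circ)-M_h\|\le C\big(\epsilon+\min\{1,\|\hat L_h-M_h[I;\hat K_h]\|\}\big).$$
By Lemma 2,
$$\big(\mathbb E\|M_h(\Phi^\circ)-M_h\|^4\big)^{1/2}\le C(\epsilon^2+1/\tau).\tag{12}$$

We analyze step 3 by the usual exponential-moment argument for likelihood selection [22]. Condition on the history before it. Write $\Delta_h=M_h(\Phi)-M_h$ and $z=(x,u)$. The log-likelihood ratio of a candidate against the truth is
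$$\Lambda(\Phi)=\sum_{h,t}\Big(w_t^{(h)\top}\Delta_hz_t^{(h)}-\tfrac12\|\Delta_hz_t^{(h)}\|^2\Big).$$
The variable $\exp\sum(\frac12w^\top\Delta z-\frac18\|\Delta z\|^2)$ has mean one. Cauchy–Schwarz gives
$$\mathbb E\exp(\Lambda/4)\le\Big(\mathbb E\exp\big(-\tfrac18\textstyle\sum\|\Delta z\|^2\big)\Big)^{1/2}\le\exp\Big(-ce\sum_h\|\Delta_h\|^2\Big).$$
For the last step, each $z_t^{(h)}$ is conditionally Gaussian with covariance at least $aI$, for a fixed $a>0$. Its factor has conditional mean at most $(1+a\|\Delta_h\|^2/4)^{-1/2}$, and $\Delta_h$ is bounded.

Summing over the net and applying Jensen's inequality,
$$\mathbb E\Big[\Lambda(\hat\Phi)/4+ce\sum_h\|\hat M_h-M_h\|^2\Big]\le\log\mathsf N(\epsilon).$$
Now remove the conditioning. We have $\Lambda(\hat\Phi)\ge\Lambda(\Phi^\circ)$, and (12) gives $-\mathbb E\Lambda(\Phi^\circ)\le CeH(\epsilon^2+1/\tau)$. Therefore
$$\frac1H\sum_h\mathbb E\|\hat M_h-M_h\|^2\le C\Big(\epsilon^2+\frac1\tau+\frac{\log\mathsf N(\epsilon)}{He}\Big).$$

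Given the past, an agent's expected control error in the next greedy block is at most $C(\tau\|\hat M_h-M_h\|^2+\|x_{\rm start}\|^2)$. Probing contributes at most $Ce$. The average over agents is thus at most $C(1+\tau\epsilon^2+\sqrt{\tau\log\mathsf N(\epsilon)/H})$ per epoch. Summing over epochs and applying Lemma 1 proves (a).

For (b), we have $\log\mathsf N(\epsilon)\le C\epsilon^{-r/\beta}$ [23]. Taking $\epsilon=(HT)^{-\beta/(4\beta+r)}$ gives the upper bound when $k<H$. When $k=H$, each agent instead probes alone for $\lceil\sqrt T\rceil$ steps and commits to the projection of its estimate onto $\mathcal U$. Lemmas 1 and 2 then give $C\sqrt T$. ∎

## Appendix E. Lower Bounds

For a set $I$ of agents, write $G_t^I=\sum_{h\in I}G_t^{(h)}$ and $g_t^I=G_t^I-G^I_{\lfloor t/2\rfloor}$. The next lemma is a two-point form of the tradeoff between regret and information used in [5], [7], [9].

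**Lemma 5.** Let $\mathbf M,\mathbf M'$ agree outside $I$, with components in a fixed compact set of stabilizable systems. Put
$$\epsilon=\max_h\|M'_h-M_h\|,\qquad\delta=\max_h\|(M'_h-M_h)[I;K(M_h)]\| .$$
There are $c_0,c,t_0>0$, independent of $H$ and of the algorithm, such that if $t\ge t_0$ and $\delta^2|I|t+\epsilon^2G_t^I(\mathbf M)\le c_0$, then
$$g_t^I(\mathbf M)+g_t^I(\mathbf M')\ge ct\,\|\mathbf K(\mathbf M')-\mathbf K(\mathbf M)\|^2 .$$

*Proof.* Stability of the optimal closed loop gives $\sum_{s\le t}\mathbb E\|x_s^{(h)}\|^2\le C(t+G_t^{(h)})$. Split $u_s^{(h)}$ into $K(M_h)x_s^{(h)}$ and the control error, and note that $\delta\le C\epsilon$. The divergence between the two laws up to time $t$ is then
$$\frac12\sum_{h\in I}\sum_{s<t}\mathbb E_{\mathbf M}\|(M'_h-M_h)[x_s^{(h)};u_s^{(h)}]\|^2\le C\big(\delta^2|I|t+\epsilon^2G_t^I(\mathbf M)\big).$$
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/4$.

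Let $\Gamma_h=K(M'_h)-K(M_h)$, with top right singular vector $y_h$. Given the past, $|y_h^\top x_s^{(h)}|\ge1/2$ has probability at least $0.6$. Apply Azuma's inequality to the average of these indicators with weights $\|\Gamma_h\|_{\rm op}^2$. With probability at least $3/4$ under $\mathbf M$,
$$\sum_{h\in I}\sum_{t/2<s\le t}\|\Gamma_hx_s^{(h)}\|^2\ge4\vartheta,\qquad\vartheta:=ct\sum_h\|\Gamma_h\|^2 .$$
Let $Y,Y'$ be the realized control errors on this time block, relative to the two sets of gains. The left side is at most $2Y+2Y'$. Hence $\mathbb P_{\mathbf M}(Y\ge\vartheta)+\mathbb P_{\mathbf M'}(Y'\ge\vartheta)\ge1/2$, which proves the claim. ∎

The next lemma integrates this bound over translations, as in [11].

**Lemma 6.** Let $\lambda\mapsto\mathbf M(\lambda)$ be a smooth curve of stabilizable fleets on a compact interval. Suppose that only the agents in $I$ move and that $\partial_\lambda\mathbf K$ never vanishes. Suppose $G^I_{\lfloor T/2\rfloor}\le\sqrt T$ on a measurable set $E$ with $|E\cap(E-\epsilon)|\ge\mu$ for all $0<\epsilon\le T^{-1/4}$. Then, for large $T$,
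$$\int_EG^I_{\lfloor T/2\rfloor}\,d\lambda\ge c\mu\log T .$$

*Proof.* For each power of two $t\in[\sqrt T,T/2]$, take $\epsilon=\eta t^{-1/2}$ with a small constant $\eta$. Lemma 5 gives $g_t^I(\lambda)+g_t^I(\lambda+\epsilon)\ge c$ on $E\cap(E-\epsilon)$. So $\int_Eg_t^I\ge c\mu/2$. Sum over $t$. ∎

### 1. Proof of Theorem 2(b)

Let $H<H_c$, and suppose the limit superior with $\sqrt T$ is nonpositive on a set of positive measure. Choose an interior parameter at which $J$ and $\mathcal L_{\mathbf M}J$ have maximal rank, all $A_h$ are invertible, and every neighborhood meets that set in positive measure.

Near this parameter, $\ker\mathcal L_{\mathbf M}J$ is a smooth bundle strictly containing $\ker J$. Take a smooth section that avoids $\ker J$. By the flow-box theorem and Fubini's theorem, one of its integral curves meets the set in a subset $E$ of positive length. The velocity of the fleet along this curve is everywhere blind. By (2), $\partial_\lambda\mathbf K\ne0$.

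By Lemma 1 and Egorov's theorem, we may shrink $E$ so that $G^{[H]}_{\lfloor T/2\rfloor}=o(\sqrt T)$ uniformly on it. Translation is continuous in $L^1$, so $|E\cap(E-\epsilon)|\ge|E|/2>0$ for small $\epsilon$.

Choose $\lambda,\lambda+\epsilon\in E$ with $\epsilon=\eta T^{-1/4}$. Since the velocity is blind, $\delta=O(\epsilon^2)$. For small $\eta$ and large $T$, Lemma 5 applies at $t=\lfloor T/2\rfloor$. It gives $G_t^{[H]}(\lambda)+G_t^{[H]}(\lambda+\epsilon)\ge c\sqrt T$, a contradiction.

For the logarithmic bound, let $H$ be arbitrary. Use instead a constant vector field $\dot W$ that changes $K(M_1)$. One exists locally, by (2) and $\psi\ne0$. The same reduction yields a set $E$ of positive length on which $G^{[H]}_{\lfloor T/2\rfloor}=o(\log T)$ uniformly. This contradicts Lemma 6. ∎

### 2. Lower bound in Theorem 3(b)

Choose $\lfloor k\rfloor$ points $\theta^i\in[0,1]^r$ at mutual distance at least $ck^{-1/r}$. Partition the agents into groups $I_i$ of size at least $H/(2k)$, and place group $i$ at $\theta^i$. Choose unit vectors $\nu_i\in N(K(\Phi_0(\theta^i)))$. Let $\varphi_i$ be disjointly supported translates of a smooth bump at scale $k^{-1/r}$, with $\varphi_i(\theta^i)=1$. For $\sigma\in\{0,1\}^{\lfloor k\rfloor}$, put
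$$\Phi_\sigma=\Phi_0+\epsilon\sum_i\sigma_i\varphi_i\nu_i,\qquad\epsilon=\eta\Big(\frac k{HT}\Big)^{1/4}\le\eta k^{-\beta/r}.$$
For a small constant $\eta$, all $\Phi_\sigma$ belong to $\mathcal F$.

Let $\sigma,\sigma'$ differ only in that $\sigma_i=0$ and $\sigma'_i=1$. Then $\delta=0$ in Lemma 5, and by (2) each gain in group $i$ changes by at least $c\epsilon$. At $t=\lfloor T/2\rfloor$, either $G_t^{I_i}(\sigma)\ge c_0/\epsilon^2$, or Lemma 5 applies. In both cases
$$G_t^{I_i}(\sigma)+G_t^{I_i}(\sigma')\ge c\min\{\epsilon^{-2},\epsilon^2TH/k\}\ge c\sqrt{HT/k}.$$
Average over $\sigma$, sum over $i$, and apply Lemma 1. This gives $\mathfrak R\ge c\sqrt{kT/H}-C$.

Finally, fix $\Phi_0$ and draw the $\theta_h$ independently and uniformly from a segment along which $K\circ\Phi_0$ has nonvanishing derivative. Fix $h$ and condition on the other parameters. If the mean of $G^{(h)}_{\lfloor T/2\rfloor}$ over the segment is at most $\log T$, then by Markov's inequality $G^{(h)}_{\lfloor T/2\rfloor}\le\sqrt T$ on all but a vanishing fraction of it. Lemma 6 with $I=\{h\}$ then shows that the mean is at least $c\log T$. So in all cases the mean is at least $c\log T$, and Lemma 1 gives $\mathfrak R\ge c\log T-C$. Averaging the two lower bounds proves the claim for $T\ge T_0$. ∎
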